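# Approximating the most interesting correlation in a database: how close can we get?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the search for the conjunction of present and absent items whose count in a binary database most exceeds the count predicted by independence. No support threshold or bound on item frequencies is assumed. For a database of $n$ tuples, we show that the largest $\chi^2$ value can be approximated within $n^{1/2+\varepsilon}$ in polynomial time, provided that some tuple has probability at most $1/(4n^2)$ under independence. Under the planted dense subhypergraph hypothesis, the exponent $1/2$ cannot be lowered.

More generally, for $0<\tau<1$ the score observed/expected$^\tau$ can be approximated on every database within $n^{g(\tau)+\varepsilon}$, where $g(\tau)=(1-\tau)/(1+2\sqrt{\tau(1-\tau)})$. Under the same hypothesis this is optimal for every $\tau\ge 1/2$. The main tool is a worst-case entropy bound for finding dense subhypergraphs by iterative proportional fitting.

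## 1. Introduction

A pattern may owe most of its surprise to the items that it excludes. Suppose that a store records 10,000 baskets. Beer appears in 20% of them, diapers in 10%, and each of 200 gourmet items in 1%. We compare two patterns using the one-cell statistic $\chi^2=(\mathrm{Obs}-\mathrm{Ex})^2/\mathrm{Ex}$.

| Pattern | Observed | Expected | $\chi^2$ |
|---|---|---|---|
| Beer and diapers | 400 | 200 | 200 |
| Beer, diapers, and none of the 200 gourmet items | 380 | 26.8 | 4656 |

Each excluded item changes the expected count by only 1%. Together they multiply the statistic by more than twenty. An algorithm that is to find the second pattern must select the right 200 items from the whole catalogue, although none of them matters much alone.

In this paper we ask how well such a search can be approximated in polynomial time.

### 1.1. The problem with rare items

Jermaine [1] studied the complexity of this kind of search. For patterns that only require items to be present, he gave NP-hardness results for the ratio of observed to expected count, for $\chi^2$, and for the loglikelihood ratio. For the first two he also gave quasipolynomial algorithms, assuming that each condition in the pattern holds in at most a fixed fraction $\alpha<1$ of the tuples.

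That assumption rules out the second pattern above, since the absence of a rare item holds almost everywhere. When arbitrary conditions are allowed, the ratio is always maximized by a single cell of the data space [1, Theorem 4.2]. Jermaine noted that $\chi^2$ does not appear to degenerate in this way. This makes $\chi^2$ search over all patterns a natural problem, and it is one for which his algorithms give no guarantee.

### 1.2. Foundational questions

One of the questions that motivate [1] is whether the intractable searches can at least be approximated. The answer suggested there, by way of the maximum edge biclique problem, is pessimistic. We consider three more specific questions.

- Can an efficient algorithm do polynomially better than reporting the best single cell?
- If so, what is the best possible exponent?
- Does allowing absent items make approximation harder or easier?

We answer the first question affirmatively. Under a standard average-case hypothesis we determine the exponent, and we find that allowing absent items makes approximation strictly easier. Section 1.4 gives the precise scope of these answers.

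### 1.3. Related work

Brin et al. [2] proposed the $\chi^2$ test for itemset mining, and Hämäläinen and Webb [3] survey the statistical approach that followed. Exact branch-and-bound methods exist for correlation with a target attribute [4,5], without polynomial time bounds. Maximum edge biclique is hard to approximate within an almost linear factor, assuming the small set expansion hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ [6]. The algorithms known for it save only logarithmic factors (see [7]). For our problem, we know of no earlier guarantee that is polynomially better than the single-cell bound of Section 3.

The closest technical work concerns dense subgraphs. Bhaskara et al. [8] approximate the densest $k$-subgraph of an $N$-vertex graph within $N^{1/4+\varepsilon}$ by guessing the leaves of small trees. This matches the *log-density* threshold of a planted random model. Chlamtáč, Dinitz and Makarychev [9] reach the corresponding threshold for minimizing a union of sets. For the densest $k$-subhypergraph problem of rank $r$, the threshold suggests the exponent $(r-1)/4$ [10], while the worst-case algorithm of [11] for $r=3$ has exponent about $0.698$. Our algorithm can be viewed as a generalization of the tree method of [8]. It needs a different analysis, because our hypergraphs have arbitrary weights and unbounded rank.

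Several ingredients are borrowed. Iterative proportional fitting, or *raking*, is due to Deming and Stephan [12]. Conditionally independent copies are a standard device for proving entropy inequalities [13]. Conditioning until little information remains to be gained is the idea behind correlation rounding [14,15], and testing an entropy minimizer against modifications of itself is central to [16]. We also use color coding [17,18] and Lawler's ranking procedure [19].

### 1.4. Paper organization and contributions

Section 2 gives notation, and Section 3 records the single-cell bound. Section 4 states the main technical result, an unconditional bound on how much of a dense subhypergraph raking recovers.

Section 5 derives an $n^{g(\tau)+\varepsilon}$-approximation for every database and every $0<\tau<1$. It also derives an $n^{1/2+\varepsilon}$-approximation for $\chi^2$, when the database is wide (Definition 4) or the optimum is at least $n^{3/2+\varepsilon}$. Section 6 shows, under the planted dense subhypergraph hypothesis, that these exponents are optimal for $\chi^2$ and for $\tau\ge1/2$. Section 7 concludes. The proofs are collected in Appendix A.

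## 2. Notation

We follow the terminology of [1]. A database has $n$ tuples and $p$ binary attributes. Logarithms are natural unless a base is shown.

**Definition 1.** A *subcube* is a vector $\varsigma\in\{0,1,*\}^p$, where $*$ matches either value. The number of tuples matching it is $\mathit{Obs}(\varsigma)$. A subcube is *restricted* if it contains no 0.

Unless we say otherwise, a search ranges over all subcubes.

**Definition 2.** The *probability* $P(\varsigma)$ is the product, over all $i$ with $\varsigma[i]\ne *$, of the fraction of tuples whose $i$th value is $\varsigma[i]$.

**Definition 3.** For $0<\tau\le1$, the *$\tau$-interest* of an occupied subcube is
$$I_\tau(\varsigma)=\mathit{Obs}(\varsigma)/P(\varsigma)^\tau .$$
Its $\chi^2$ value is $(\mathit{Obs}(\varsigma)-nP(\varsigma))^2/(nP(\varsigma))$ if $\mathit{Obs}(\varsigma)\ge nP(\varsigma)$, and is 0 otherwise. Unoccupied subcubes score 0.

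Thus $I_1/n$ is the highest level at which the function $f_{Rat}$ of [1] accepts a subcube, and $\chi^2$ is the corresponding level for $f_{ChiSquare}$. The leading term of $\chi^2$ is $I_{1/2}^2/n$. Lowering $\tau$ gives more weight to support.

**Definition 4.** A database is *wide* if some tuple $t$, viewed as a subcube, has $P(t)\le 1/(4n^2)$.

The average of $\log_2(1/P(t))$ over the tuples is the sum of the entropies of the attributes. A database is therefore wide whenever that sum is at least $2\log_2n+2$ bits. For a million tuples, 42 balanced attributes suffice.

Throughout, $\tau$ and $\varepsilon$ are fixed rational numbers. The degree of a polynomial running time may depend on them.

## 3. Use of the most obvious algorithm

The simplest algorithm scans the database and reports the best occupied cell.

**Observation 3.1.** *The best occupied cell approximates the maximum of $I_\tau$ within $n^{1-\tau}$.*

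On wide databases this gives a factor $O(n)$ for $\chi^2$. To improve it, we must collect many different tuples into one subcube while replacing few conditions by wild cards.

Regard each tuple as the set of attributes on which it differs from a reference tuple. We then want a light set of attributes that contains many of these sets. This is a weighted dense subhypergraph problem, and we consider it next.

## 4. Search by raking

### 4.1. Three operations

**Definition 5.** A *layered family* consists of:

- disjoint classes of items $V_1,\dots,V_d$, with union $V$;
- a weight $w_v>0$ for each item;
- a nonempty family $\Omega$ of subsets of $V$, each with at most one item in each class;
- a multiplicity $m(x)\ge1$ for each $x\in\Omega$.

We write $x_i$ for the item of $x$ in $V_i$, or $\bot$ if there is none. For $A\subseteq[d]$ we write $x_A=(x_i)_{i\in A}$, and for $T\subseteq V$ we write $w(T)=\sum_{v\in T}w_v$.

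For a distribution $q$ on $\Omega$, let $q_v$ be the probability that $v\in x$. Put
$$\pi_v(q)=\min\{1,q_v/w_v\},\qquad Z(q)=\sum_{x\in\Omega}m(x)\prod_{v\in x}\pi_v(q).$$
Suppose that each item is chosen independently with probability $\pi_v(q)$. The chosen set has expected weight at most $d$. In expectation it contains $Z(q)$ members of $\Omega$, counted with multiplicity. We therefore seek a distribution with large $Z(q)$.

**Definition 6.** A *step* makes a new distribution from those already available, in one of three ways.

1. *Conditioning:* condition $q$ on a value of $x_A$ that has positive probability.
2. *Raking:* from $q$, $q'$ and $A$, form $q'(x_A)\,q(x\mid x_A)$. Where $q(x_A)=0$, use $q'(x)$.
3. *Tilting:* from $q$, form $m(x)\prod_{v\in x}\pi_v(q)/Z(q)$.

Raking adjusts the table $q$ so that one of its margins agrees with that of $q'$. Our algorithm starts from the uniform distribution on $\Omega$ and lists everything reachable in $s$ steps. For fixed $s$, the list has size $(2^d|\Omega|)^{O(s)}$.

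### 4.2. What the list must contain

Let $X$ be a random member of $\Omega$, which represents the unknown optimal solution. Define
$$H_0=H(X),\qquad D_0=\sum_iH(X_i)-H(X),\qquad B_0=\ln|\Omega|-H(X),$$
where $H$ is Shannon entropy. The quantity $D_0$ measures how far the solution is from a product distribution. The quantity $B_0$ measures how small a part of $\Omega$ it occupies.

**Theorem 4.1.** *For all $Y,\varepsilon>0$ there is an integer $s=s(Y,\varepsilon)$ with the following property. Take any layered family, any $T\subseteq V$, and any random member $X$ of $\Omega$ that is always contained in $T$. Then some $q$ reachable from the uniform distribution in at most $s$ steps satisfies*
$$\ln Z(q)\ \ge\ \mathbb E\ln m(X)+H_0-\frac{D_0}{Y}-\frac{YB_0}{4}-\varepsilon\Lambda-\zeta,$$
*where $\Lambda=1+H_0+D_0+B_0$ and $\zeta=d+d\ln(1+w(T)/d)$.*

If $X$ is drawn from the members inside $T$ in proportion to multiplicity, then the first two terms add up to the logarithm of their number. With the best $Y$, the main loss is $\sqrt{D_0B_0}$. It is essential for our application that $s$ does not depend on $d$.

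In the proof, side information about $X$ is revealed gradually. Doing so costs entropy, but it helps to distinguish the solution from the rest of $\Omega$. We accept information at progressively worse exchange rates. Raking shows that the current rate also limits what can be gained on every margin. Summing these marginal inequalities over the rates gives the theorem.

The theorem also applies directly to hypergraphs of fixed rank.

**Corollary 4.2.** *For fixed $r\ge2$, the densest $k$-subhypergraph problem on $r$-uniform hypergraphs with $N$ vertices has a randomized polynomial-time approximation within $N^{(r-1)/(1+\sqrt{1-1/r})^2+\varepsilon}$.*

For $r=3$ the exponent is about $0.606$, compared with $0.698$ in [11].

## 5. The $\chi^2$ test and its relatives

Raking works well when $D_0$ is small. When $D_0$ is large, the tuples of the optimal subcube are individually improbable, and fixing attributes to the values of one tuple works well. Balancing the two cases gives our main result.

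**Theorem 5.1.** *Let $0<\tau<1$ and $\varepsilon>0$. A deterministic polynomial-time algorithm approximates the maximum of $I_\tau$, on every database, within $n^{g(\tau)+\varepsilon}$, where*
$$g(\tau)=\frac{1-\tau}{1+2\sqrt{\tau(1-\tau)}}.$$

| $\tau$ | $1/2$ | $2/3$ | $4/5$ | $9/10$ |
|---|---|---|---|---|
| Exponent in Observation 3.1 | 0.5 | 0.333 | 0.2 | 0.1 |
| $g(\tau)$ | 0.25 | 0.172 | 0.111 | 0.0625 |

**Corollary 5.2.** *For every $\varepsilon>0$, a deterministic polynomial-time algorithm approximates the maximum $\chi^2$ value within $n^{1/2+\varepsilon}$ on every wide database. It does the same on every database whose maximum $\chi^2$ value is at least $n^{3/2+\varepsilon}$.*

The guarantee for $I_\tau$ extends to the best few correlations.

**Corollary 5.3.** *Let $0<\tau<1$ and $\varepsilon>0$. Given $k\le3^p$, one can list $k$ distinct subcubes in time polynomial in $n$, $p$ and $k$, such that no unlisted subcube has $I_\tau$ more than $n^{g(\tau)+\varepsilon}$ times that of any listed one.*

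## 6. Can the exponent be improved?

Our lower bounds rest on the following assumption.

**Planted dense subhypergraph (PDS) hypothesis.** Fix $r\ge2$, $0<\gamma<1/2$ and $0<\alpha<\beta<r-1$, with $\alpha>\beta\gamma$. Consider two random $r$-uniform hypergraphs on $N$ vertices.

- In the *null* model, each edge is present independently with probability $N^{-\beta}$.
- In the *planted* model, each vertex is first marked independently with probability $N^{\gamma-1}$. Edges are then drawn independently, with probability $N^{-\alpha}$ if all their vertices are marked and $N^{-\beta}$ otherwise.

The hypothesis says that no randomized polynomial-time test distinguishes the models with error probability tending to 0.

This is a form of the hypergraph dense-versus-random conjecture [8,9]. Dhawan, Mao and Wein [20] proved that low-degree polynomial tests fail in this range. The hypothesis is not known to follow from $\mathrm P\ne\mathrm{NP}$.

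**Theorem 6.1.** *Assume the PDS hypothesis, and let $\varepsilon>0$. For $1/2\le\tau<1$, no randomized polynomial-time algorithm approximates the maximum of $I_\tau$ within $n^{g(\tau)-\varepsilon}$. None approximates the maximum $\chi^2$ value within $n^{1/2-\varepsilon}$. Both statements hold even on wide databases.*

A simpler version of the construction applies to restricted subcubes.

**Theorem 6.2.** *Assume the PDS hypothesis, and let $\varepsilon>0$ and $0<\tau\le1$. Over restricted subcubes, no randomized polynomial-time algorithm approximates the maximum of $I_\tau$ within $n^{1/2-\varepsilon}$, or the maximum $\chi^2$ value within $n^{1-\varepsilon}$, even on wide databases.*

Under the hypothesis, then, the larger search space is the easier one to approximate. An algorithm that may fix an attribute to either value can profit from improbable tuples, and these are present whenever $D_0$ is large.

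## 7. Conclusions

Correlation search with arbitrary item frequencies admits a polynomial improvement over the obvious approximation. Under the PDS hypothesis, the best exponent is exactly $1/2$ for $\chi^2$ on wide databases, and exactly $g(\tau)$ for $I_\tau$ when $1/2\le\tau<1$. Three questions remain.

- Is $g(\tau)$ optimal for $\tau<1/2$? Our reduction would need $\gamma>1/2$, where the relevant planted instances can be detected [20].
- What happens to $\chi^2$ when the database is not wide and the optimum is small? There the cancellation between observed and expected counts matters, and Corollary 5.2 makes no claim.
- Can the search be made practical? The degree of our polynomial grows rapidly as $\varepsilon$ decreases, although each individual step is inexpensive.

## Appendix A

**Proof of Observation 3.1.** Let $\varsigma$ be optimal. Both $\mathit{Obs}$ and $P$ are additive over its cells, so some occupied cell $t$ has $I_1(t)\ge I_1(\varsigma)$, as in [1, Theorem 4.2]. Since $I_\tau=\mathit{Obs}^{1-\tau}I_1^\tau$, we get $I_\tau(t)\ge I_\tau(\varsigma)/n^{1-\tau}$. □

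**Proof of Theorem 4.1.** Write $\mu=\mathbb E\ln m(X)$, and set
$$M=\left\lceil \frac{4(1+Y)}{\varepsilon}\right\rceil,\quad h=\frac YM,\quad \kappa=\left\lceil \frac{4(1+1/h)}{\varepsilon}\right\rceil,\quad \eta=\frac{\varepsilon h\Lambda}{4\kappa},\quad R=\left\lceil \frac{Y\Lambda}{\eta}\right\rceil .$$
The numbers $M,h,\kappa,R$ depend only on $Y$ and $\varepsilon$.

A *state* consists of a finite-valued random variable $U$, jointly distributed with $X$, and a distribution $q_u$ on $\Omega$ for each value $u$ of $U$. We require $q_U(X)>0$ with probability 1. For $A,C\subseteq[d]$, define
$$H(A\mid C)=H(X_A\mid X_C,U),\qquad B(A\mid C)=\mathbb E\ln\frac1{q_U(X_A\mid X_C)}-H(A\mid C).$$
We omit $C$ when it is empty, and write $H$ and $B$ when also $A=[d]$. The quantity $B(A\mid C)$ is an average of Kullback–Leibler divergences, so it is nonnegative. Both quantities obey the chain rule.

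A state $(U',q')$ is a *$t$-step refinement* of $(U,q)$ if $U$ is a function of $U'$, and $q'_{U'}$ is always reachable from $q_U$ in at most $t$ steps. Primes denote the quantities of the refinement. Note that $H'\le H$, and that step counts add when refinements are composed.

For $0<y\le Y$, call a state *$(y,t)$-stable* if every $t$-step refinement satisfies
$$y(B-B')\le H-H'+\eta. \tag{A.1}$$

**Lemma A.1.** *Every state with $B\le\Lambda$ has an $Rt$-step refinement that is $(y,t)$-stable and satisfies $H-H'\le y(B-B')$.*

**Proof.** While some $t$-step refinement violates (A.1), move to it. Each move lowers $B$ by more than $\eta/Y$, so there are at most $R$ moves. Each move satisfies the asserted inequality, and we add these inequalities. □

The next lemma is the reason for including raking.

**Lemma A.2.** *If a state is $(y,t+1)$-stable, then every $t$-step refinement and every $A\subseteq[d]$ satisfy*
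$$y\,(B(A)-B'(A))\le H(A)-H'(A)+\eta .$$

**Proof.** Draw $U''$ from the conditional law of $U'$ given $(U,X_A)$, independently of $X$ given $(U,X_A)$. Then $(U,X_A,U'')$ has the same law as $(U,X_A,U')$. In particular, $U$ is a function of $U''$. Use one raking step to form
$$q''_{U''}(x)=q'_{U''}(x_A)\,q_U(x\mid x_A).$$
This defines a $(t+1)$-step refinement. By conditional independence,
$$H''=H(X_A\mid U'')+H(X\mid X_A,U)=H'(A)+H-H(A).$$
Taking expected logarithms in the definition of $q''$ gives the same identity for $H+B$, and hence for $B$. Thus $H-H''=H(A)-H'(A)$ and $B-B''=B(A)-B'(A)$. Now apply (A.1). □

*A sequence of states.* State 0 has constant $U$ and uniform $q$, so its quantities are the $H_0$ and $B_0$ of the theorem. Put $y_j=jh$, $s_M=2$, and $s_j=Rs_{j+1}+1$ for $j<M$.

For $j=1,\dots,M$, apply Lemma A.1 to state $j-1$ to obtain a $(y_j,s_j)$-stable state $j$. Its quantities carry the subscript $j$, and $\Delta_j$ denotes the decrease of a quantity from state $j$ to state $j+1$. Then
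$$0\le\Delta_jH\le y_{j+1}\Delta_jB\qquad(0\le j<M). \tag{A.2}$$
In particular $B$ never increases, so Lemma A.1 remains applicable. Take $s=1+R\sum_js_j$, and let $Z^*$ be the largest value of $Z$ reachable from the uniform distribution in at most $s$ steps.

Give each $i\in[d]$ an independent uniform time in $[0,1)$. For $1\le l\le\kappa$, let $A_l$ consist of the indices with times in $[(l-1)/\kappa,l/\kappa)$. For any state, define
$$\Gamma=\mathbb E\sum_{l=1}^\kappa B(A_l)-B,\qquad \bar D=\mathbb E\sum_{l=1}^\kappa H(A_l)-H,$$
where the expectation is over the times, with the state held fixed.

**Lemma A.3.** *For $1\le j\le M$, we have $\ln Z^*\ge\mu+H_j-\Gamma_j-\zeta-\varepsilon\Lambda/2$.*

**Proof.** Work in state $j$, and fix $C\subseteq[d]$. Let $U'=(U,X_C)$. Let $\hat q$ be $q_U$ conditioned on the value $X_C$, and let $q'$ be the tilt of $\hat q$. This is a 2-step refinement, and $Z(\hat q)\le Z^*$. Hence
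$$H'+B'\le\ln Z^*-\mu+\mathbb E\sum_{v\in X}\ln\frac1{\pi_v(\hat q)}.$$

Fix a value of $U'$ and a class $i$. Let $\nu$ be the conditional law of $X_i$, and let $\rho$ be the $i$th margin of $\hat q$. Writing $\ln_+$ for the positive part of the logarithm, the class contributes
$$\sum_{v\in V_i}\nu(v)\ln_+\frac{w_v}{\rho(v)}\le\sum_{v\in V_i\cup\{\bot\}}\nu(v)\ln_+\frac{\nu(v)}{\rho(v)}+\sum_{v\in V_i}\nu(v)\ln\Big(1+\frac{w_v}{\nu(v)}\Big).$$
The first sum on the right is at most $\mathrm{KL}(\nu\|\rho)+1$, because $\nu\ln_+(\rho/\nu)\le\rho$. By Jensen's inequality, the second is at most $\ln(1+w(T\cap V_i))$. Averaging over $U'$, summing over $i$ and using concavity, we get
$$H'+B'\le\ln Z^*-\mu+\sum_iB(i\mid C)+\zeta .$$
Since $H-H'=H(C)$ and $y_j\ge h$, stability now gives
$$H+B\le\ln Z^*-\mu+\sum_iB(i\mid C)+\zeta+(1+1/h)H(C)+\eta/h. \tag{A.3}$$

Let $C_t$ be the set of indices with time less than $t$. The chain rule, applied in order of time, gives
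$$\mathbb E\,B(A_1)=\sum_i\int_0^{1/\kappa}\mathbb E\,B(i\mid C_t\setminus\{i\})\,dt\ \ge\int_0^{1/\kappa}\mathbb E\sum_iB(i\mid C_t)\,dt,$$
because $B(i\mid C)=0$ for $i\in C$.

Now take $C=C_t$ with $t$ uniform in $[0,1/\kappa]$. The sum in (A.3) has mean at most $\kappa\,\mathbb E B(A_1)=\Gamma+B$. Also $\mathbb E H(C)\le\kappa^{-1}\sum_iH(X_i)\le\Lambda/\kappa$. Each of the last two terms of (A.3) therefore has mean at most $\varepsilon\Lambda/4$. Averaging (A.3) and cancelling $B$ proves the lemma. □

**Lemma A.4.** *Some $j\in\{1,\dots,M\}$ satisfies $H_0-H_j+\Gamma_j\le D_0/Y+YB_0/4+\varepsilon\Lambda/2$.*

**Proof.** For $1\le j<M$, state $j+1$ is an $(s_j-1)$-step refinement of state $j$. Apply Lemma A.2 to each $A_l$, add, and take expectations. This gives
$$y_j\Delta_j(\Gamma+B)\le\Delta_j(\bar D+H)+\kappa\eta .$$
By (A.2), it follows that
$$y_j\Delta_j\Gamma\le\Delta_j\bar D+h\Delta_jB+\kappa\eta. \tag{A.4}$$

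In state $M$, apply Lemma A.2 to $A_l$ and the 1-step refinement that reveals $X_C$ and conditions on it, where $C=A_1\cup\dots\cup A_{l-1}$. For this refinement, $B'(A_l)=B(A_l\mid C)$ and $H'(A_l)=H(A_l\mid C)$. Summing over $l$ with the chain rule and taking expectations gives
$$y_M\Gamma_M\le\bar D_M+\kappa\eta. \tag{A.5}$$

Add (A.4) over $1\le j<M$, and add (A.5). The left sides total $h\sum_j\Gamma_j$, so
$$h\sum_{j=1}^M\Gamma_j\le\bar D_1+hB_1+M\kappa\eta .$$
Subadditivity of entropy and (A.2) give $\bar D_1\le\sum_iH(X_i)-H_1\le D_0+h\Delta_0B$. Therefore
$$h\sum_{j=1}^M\Gamma_j\le D_0+hB_0+M\kappa\eta. \tag{A.6}$$

Using (A.2) once more,
$$h\sum_{j=1}^M(H_0-H_j)=h\sum_{j=0}^{M-1}(M-j)\Delta_jH\le h^2\sum_{j=0}^{M-1}(M-j)(j+1)\Delta_jB\le\frac{(Y+h)^2}4B_0. \tag{A.7}$$

Add (A.6) and (A.7), and divide by $Y=hM$. The average of $H_0-H_j+\Gamma_j$ is at most
$$\frac{D_0}Y+\frac{YB_0}4+\frac{(1+Y)B_0}M+\frac{\kappa\eta}h .$$
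Each of the last two terms is at most $\varepsilon\Lambda/4$. □

Theorem 4.1 follows by applying Lemma A.3 to the index supplied by Lemma A.4. □

**Proof of Corollary 4.2.** Assume that $k\ge4r$, since otherwise exhaustive search is polynomial. Assume also that there are at least $k/r$ edges, since otherwise we can take them all.

Color the vertices at random with $r$ colors. Let $\Omega$ be the set of edges whose vertices receive distinct colors. With constant probability, $\Omega$ includes a constant fraction of the edges of an optimal set $T$. Let $X$ be uniform on the members of $\Omega$ inside $T$, and put $m=1$ and $w_v=1/k$. Then $D_0\le r\ln k-H_0$ and $\zeta=O(1)$.

We run three procedures. Let $G$ be $H_0$ minus the logarithm of the largest number of edges found. The inequalities below hold up to $O(\varepsilon\ln N)+O(1)$.

1. For each listed $q$, choose each vertex with probability $\pi_v(q)/(2r)$. The expected number chosen is at most $k/2$. Given that a particular edge is included, Markov's inequality shows that at most $k$ vertices are chosen with probability at least $1/3$. Theorem 4.1 gives $G\le(r\ln k-H_0)/Y+YB_0/4$.
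2. Take any $\lfloor k/r\rfloor$ edges. This gives $G\le H_0-\ln k$.
3. Take $k$ random vertices. This gives $G\le r\ln(N/k)-B_0$.

Edge counts are polynomially bounded, so polynomially many repetitions attain half of any expectation that is at least 1. Smaller expectations are covered by the second procedure.

Put $Y=2\sqrt{1-1/r}$, and add the three inequalities with weights $Y$, $1$ and $Y^2/4$. The result is $(1+Y/2)^2G\le(r-1)\ln N$, up to the same error. Rescaling $\varepsilon$ completes the proof. □

**Proof of Theorem 5.1.** We may assume that $\varepsilon<1$ and that $n$ exceeds any required constant. For bounded $n$, we try the smallest subcube containing each set of tuples.

Put $\ell=\ln n$. Constants in $O(\cdot)$ terms in the estimates depend only on $\tau$. Choose $\delta>0$ so that $\delta(1+\ln(1+1/(\tau\delta)))\le\varepsilon$. Then choose $0<\omega<1/2$ so that $\tau\ln((1-\omega)/\omega)\ge1/\delta$. The algorithm tries all possibilities for each guess below.

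*Reference tuple.* Guess a tuple $z$ in an optimal subcube $\varsigma^*$, and discard the constant attributes. Identify each tuple with the set of attributes on which it differs from $z$. Let $w_v\in(0,1)$ be the fraction of tuples that differ from $z$ on $v$, and put $c_v=-\ln(1-w_v)\ge w_v$.

For a set $S$ of attributes, let $\varsigma_S$ have wild cards on $S$ and agree with $z$ elsewhere. Then $P(\varsigma_S)=P(z)e^{c(S)}$. Write $\varsigma^*=\varsigma_{T^*}$. Comparing $\varsigma^*$ with $\varsigma_\emptyset$ shows that
$$w(T^*)\le c(T^*)\le\ell/\tau. \tag{A.8}$$
Call an attribute *heavy* if $w_v>\omega$.

**Lemma A.5.** *There is a set $F\subseteq T^*$, which is a union of a number of tuples bounded in terms of $\tau$ and $\varepsilon$, such that at least $n^{-\varepsilon}\mathit{Obs}(\varsigma^*)$ tuples of $\varsigma^*$ have no heavy attribute outside $F$.*

**Proof.** By (A.8), $T^*$ has $a\le\ell/(\tau\omega)$ heavy attributes. Put $\theta=\varepsilon\tau\omega/2$ and $\lambda=\varepsilon/(2\ln(1/\theta))$.

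Start with $F=\emptyset$. While some tuple of $\varsigma^*$ has more than $\lambda\ell$ heavy attributes outside $F$, add that tuple to $F$. This happens at most $1/(\tau\omega\lambda)$ times. Afterwards, the heavy part outside $F$ of a tuple of $\varsigma^*$ has at most
$$\sum_{j\le\lambda\ell}\binom aj\le\theta^{-\lambda\ell}(1+\theta)^a\le n^\varepsilon$$
possible values. Add to $F$ one tuple of $\varsigma^*$ with the most common value. □

*Reduction to a layered family.* Guess $F$. Keep only the tuples with no heavy attribute outside $F$, and remove $F$ from each of them. Let $m(x)$ be the number of kept tuples that become the set $x$. Measure subcubes by
$$\mathrm{val}(\varsigma)=\ln I_\tau(\varsigma)+\tau\ln P(\varsigma_F).$$
Since $F\subseteq T^*$, every subcube satisfies $\mathrm{val}(\varsigma)\le\mathrm{val}(\varsigma^*)\le\ln\mathit{Obs}(\varsigma^*)\le\ell$.

For each kept tuple, the algorithm tries the subcube that has wild cards on $F$ and agrees with the tuple elsewhere. Its value is
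$$\ln m(x)+\tau\sum_{v\in x}\ln\frac{1-w_v}{w_v}. \tag{A.9}$$
This is at most $\ell$, so the choice of $\omega$ gives $|x|\le d:=\lceil\delta\ell\rceil$. Guesses for which this bound fails are abandoned. Let $V$ be the union of the kept sets, so that $|V|\le nd$.

We use the following result [17,18]. In time $2^{O(d)}\mathrm{poly}(|V|)$ one can construct $2^{O(d)}\log(2+|V|)$ colorings of $V$ with $d$ colors, such that every set of at most $d$ items receives distinct colors in one of them. For each coloring, the kept sets with distinct colors form a layered family $\Omega$.

Choose the coloring that retains the most tuples of $\varsigma^*$. Let $X$ be the set obtained from a uniformly random one of those retained tuples, and let $T=T^*\cap V$. With $\mu=\mathbb E\ln m(X)$, the logarithm of their number is $\mu+H_0$. Thus
$$\mu+H_0\ge\mathrm{val}(\varsigma^*)-O(\varepsilon\ell),\qquad H_0+B_0\le\ell. \tag{A.10}$$
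By (A.8) and the choice of $\delta$, we also have $d\le\zeta=O(\varepsilon\ell)$.

Let $G$ be $\mu+H_0$ minus the largest value of any subcube that the algorithm tries. We bound $G$ in two ways.

*First bound.* Give $\bot$ weight 1, and compare the law of $X_i$ with the normalized weights on $(T\cap V_i)\cup\{\bot\}$. Nonnegativity of divergence gives
$$H_0+D_0=\sum_iH(X_i)\le\mathbb E\sum_{v\in X}\ln\frac1{w_v}+\zeta .$$
Average (A.9) over $X$, using $\ln(1-w_v)\ge-1$. Some tried subcube then has value at least $\mu+\tau(H_0+D_0)-O(\varepsilon\ell)$. Therefore
$$G\le(1-\tau)H_0-\tau D_0+O(\varepsilon\ell). \tag{A.11}$$
All values are at most $\ell$ and $\mu\ge0$, so this argument also shows that $\Lambda=O(\ell)$.

*Second bound.* Put $Y=2\sqrt{(1-\tau)/\tau}$, and list the distributions of Theorem 4.1. For each listed $q$, form $S\subseteq V$ by including each $v$ independently with probability $\pi_v(q)$.

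On $V$ we have $c_v\le2w_v\le1$. Conditional on $x\subseteq S$, the mean of $c(S)$ is thus at most $d+2\sum_vq_v\le3d$. Jensen's inequality gives
$$\mathbb E\Big[e^{-\tau c(S)}\sum_{x\in\Omega,\ x\subseteq S}m(x)\Big]\ge e^{-3d}Z(q).$$
The quantity in brackets is at most $\exp(\mathrm{val}(\varsigma_{F\cup S}))$. Its conditional expectations are explicit sums of products. We can therefore fix $S$ one item at a time without lowering the expectation, and the algorithm tries the resulting subcube $\varsigma_{F\cup S}$. By Theorem 4.1,
$$G\le D_0/Y+YB_0/4+O(\varepsilon\ell). \tag{A.12}$$

*Combining the bounds.* Multiply (A.12) by $\tau Y$ and add (A.11). Since $\tau Y^2/4=1-\tau$,
$$(1+\tau Y)\,G\le(1-\tau)(H_0+B_0)+O(\varepsilon\ell).$$
Now $\tau Y=2\sqrt{\tau(1-\tau)}$. By (A.10), the best subcube tried has $I_\tau$ at least $I_\tau(\varsigma^*)/n^{g(\tau)+O(\varepsilon)}$. Rescaling $\varepsilon$ gives the stated ratio.

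*Running time.* There are polynomially many guesses, colorings and listed distributions, since $2^d$ is polynomial in $n$ and $s$ is constant. Each step uses rational arithmetic and increases bit lengths by at most a polynomial factor. The conditional expectations and final scores need only be evaluated to relative error $1/(10p)$. This loses a constant factor, which is absorbed in $n^\varepsilon$. □

**Proof of Corollary 5.2.** Bounded $n$ is handled by the same exhaustive search as above. Write $u(\varsigma)=I_{1/2}(\varsigma)/n$. Since $P(\varsigma)\le1$,
$$u-1\le\sqrt{\chi^2/n}\le u. \tag{A.13}$$
Run the algorithm of Theorem 5.1 with ratio $Q=n^{1/4+\varepsilon/4}$, and also try every occupied cell. Let $\varsigma$ be the candidate with the largest $u$. Then $u(\varsigma)\ge\sqrt{\chi^2_{\max}/n}\,/Q$.

Either assumption implies $u(\varsigma)\ge2$ for large $n$. In a wide database, some cell already has $u\ge2$. If $\chi^2_{\max}\ge n^{3/2+\varepsilon}$, then $u(\varsigma)\ge n^{\varepsilon/4}$. Hence
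$$\chi^2(\varsigma)\ge \frac{n\,u(\varsigma)^2}4\ge\frac{\chi^2_{\max}}{4Q^2}\ge\frac{\chi^2_{\max}}{n^{1/2+\varepsilon}}.\qquad\square$$

**Proof of Corollary 5.3.** The proof of Theorem 5.1 never uses the fact that the $w_v$ are frequencies among the tuples being searched. It therefore applies when a prefix of the subcube is prescribed. We keep the tuples that match the prefix and retain the original probabilities.

Following Lawler [19], maintain a partition of the unlisted subcubes into classes with prescribed prefixes, together with an approximate optimum for each class. Output the best of these candidates, and split the rest of its class into at most $2p$ prefix classes. Each output is within the required factor of every subcube not yet listed. □

**Proof of Theorem 6.1.** Let $0<\gamma<1/2$, and let $r$ be a large constant. Both are chosen at the end. Put
$$\beta=\gamma r,\qquad\alpha=\gamma^2r+1,\qquad k=\lceil N^\gamma\rceil,\qquad b=\lceil k^{\tau/(1-\tau)}\rceil .$$
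For large $r$ these parameters lie in the range of the hypothesis. Note that $(kb)^\tau\le b$.

Let $E$ be the edge set of the input, and let $e(S)$ count the edges inside a vertex set $S$. The following facts hold with probability $1-o(1)$.

1. In both models, $|E|=\Theta(N^{r-\beta})$, and every degree is $O(N^{r-1-\beta})$. In particular, every degree is at most $|E|/k$.
2. In the planted model, the marked set has at most $2k$ vertices and contains $\Theta(N^{\gamma r-\alpha})$ edges.
3. In the null model, every $S$ has $e(S)\le6|S|^rN^{-\beta}+2|S|\log_2N$.

The first two facts follow from Chernoff bounds. For the third, a binomial variable is at least $t$ with probability at most $2^{-t}$ whenever $t$ is at least six times its mean. A given set of size $j\ge1$ therefore fails with probability at most $N^{-2j}$, and we take a union bound. Below we assume all the applicable facts.

*The database.* Create $b$ item attributes for each vertex, called its copies, and $f$ further attributes, called flags.

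For every edge and every choice of one copy of each of its vertices, create a tuple with 1 on those $r$ items and on all flags, and 0 elsewhere. This gives $n_0=|E|b^r$ *edge tuples*.

Add $2n_0$ *padding tuples*, with 0 on all flags. Of these, $\lceil n_0/(kb)\rceil$ have 1 on every item, and the rest have 0 on every item. Thus $n=3n_0$, and each flag has frequency $1/3$. By fact 1, each item $v$ has frequency
$$\frac1{3kb}\le w_v\le\frac1{kb}.$$

Choose $f$, polynomial in $N$, so that $2^{\tau f}\ge4n^2(3kb)^{Nb}$. Every edge tuple has probability at most $3^{-f}$, so the database is wide. Put
$$W=3^{\tau f}\prod_v(1-w_v)^{-\tau}\ \ge\ 4n^2 .$$

*The planted case.* Require 1 on all flags, put wild cards on all copies of marked vertices, and require 0 on the other items. By fact 2, this subcube has
$$I_\tau\ge W\,b^r\,\Theta(N^{\gamma r-\alpha})\Big(1-\frac1{kb}\Big)^{2kb}=\Theta\big(Wb^rN^{\gamma(1-\gamma)r-1}\big). \tag{A.14}$$

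*The null case.* A subcube that contains a padding tuple has probability at least $(2/3)^f(3kb)^{-Nb}$. By the choice of $f$, its interest is at most $W$.

Consider any other occupied subcube. Let $J$ be the set of items on which it requires 1, and let $T$ be the set of items on which it has wild cards. The items of $J$ are copies of distinct vertices, and $|J|\le r$. We have
$$I_\tau\le W\cdot\mathit{Obs}\cdot(3kb)^{\tau|J|}\exp\Big(-\frac{\tau|T|}{3kb}\Big). \tag{A.15}$$
Since $n$ and $kb$ are polynomial in $N$, this is at most $W$ unless $|T|=O(kb\ln N)$.

In the remaining case, form a random vertex set $S$. It contains the vertices underlying $J$. It contains each other vertex independently, with probability equal to the fraction of its copies that lie in $T$. Counting the choices of copies for each edge gives
$$\mathit{Obs}\le b^{r-|J|}\,\mathbb E\,e(S).$$
Here $\mathbb E|S|=O(k\ln N)$. Since $|S|$ is a sum of independent indicators, $\mathbb E|S|^r\le(\mathbb E|S|+r)^r$. Fact 3 and $k^rN^{-\beta}=O(1)$ now give $\mathbb E\,e(S)=O(k\ln^2N)$. Substituting in (A.15) and using $(kb)^\tau\le b$, we find that every subcube has
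$$I_\tau=O(Wb^rk\ln^2N)=o(Wb^rN). \tag{A.16}$$

*The exponent.* For large $N$, the bounds (A.14) and (A.16) differ by a factor of at least $N^{\gamma(1-\gamma)r-2}$. The number of tuples is
$$n=\Theta\big(N^{r(1-\gamma+\tau\gamma/(1-\tau))}\big).$$
As $r$ grows, the exponent of the gap, measured in $n$, tends to
$$\frac{\gamma(1-\gamma)}{1-\gamma+\tau\gamma/(1-\tau)}.$$
At $\gamma=\sqrt{1-\tau}/(\sqrt\tau+\sqrt{1-\tau})$, this equals $g(\tau)$. That value of $\gamma$ is at most $1/2$ when $\tau\ge1/2$. By continuity, we can choose $\gamma<1/2$ and $r$ so that the gap exceeds $n^{g(\tau)-\varepsilon/4}$.

An $n^{g(\tau)-\varepsilon}$-approximation would now distinguish the models. We repeat it $\lceil\ln N\rceil$ times and test whether the best interest found exceeds $Wb^rN$. This contradicts the hypothesis.

For $\chi^2$, take $\tau=1/2$. The planted subcube has $u\ge2$, because $W\ge4n^2$. By (A.13), the gap in $\chi^2$ is at least a quarter of the square of the gap in $I_{1/2}$. This exceeds $n^{1/2-\varepsilon}$ for large $n$, and the same argument applies. □

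**Proof of Theorem 6.2.** Use the preceding construction with $b=1$, and exchange 0 and 1 in every item attribute. The subcube of the planted case is now restricted. Every restricted subcube has $J=\emptyset$, so the inequality $(kb)^\tau\le b$ is no longer needed. Thus (A.14) and (A.16) hold over restricted subcubes for every $0<\tau\le1$.

Now $n=\Theta(N^{(1-\gamma)r})$, so the exponent of the gap tends to $\gamma$ as $r$ grows. Taking $\gamma$ close to $1/2$ proves the statement for $I_\tau$. Squaring by (A.13) proves it for $\chi^2$. □
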